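\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\EL}{\mathcal{EL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Sub}{{\sf Sub}}
\newcommand{\sub}{\sqsubseteq}

\begin{document}
\title{Locality and dichotomies for single and sorted role-value maps\\
in $\EL$ and some of its extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A role-value map $u \sub v$ states that one non-empty chain of roles is
contained in another. In the description logic $\EL$, subsumption is in PTIME
if every $v$ is a single role. This can be explained by the locality of the
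corresponding axioms for semilattices with monotone operators. With arbitrary
maps, subsumption is undecidable. We locate the limit of tractability in two
settings. For one fixed map, it is given by a simple condition on the overlaps
of $u$ and $v$: either the map is local and subsumption is decidable in cubic
time, or the map is not local and subsumption is PSPACE-hard. For every
language of maps specified by finitely many patterns of role sorts, also with
$n$-ary roles, subsumption is either local and in PTIME or non-local and
PSPACE-hard. In both settings, therefore, tractability is equivalent to
locality unless PTIME $=$ PSPACE. For binary roles, both dichotomies become
``PTIME or undecidable'' if additional roles may be defined by guarded role
inclusions. We also show that the single map
$r \circ s \sub s \circ s \circ r$ makes TBox subsumption in $\EL$ undecidable.
\end{abstract}

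\section{Introduction}
\label{intro}

Role-value maps are among the oldest constructs of description logics, and they
are the cause of the undecidability of KL-ONE \cite{SchmidtSchauss}. Used as
axioms, they have the form
$r_1 \circ \dots \circ r_m \sub s_1 \circ \dots \circ s_n$.
For the lightweight logic $\EL$, two extreme cases are well understood. Maps
with $n = 1$ are the role inclusions of $\EL^+$, for which subsumption is in
PTIME \cite{Baader03,BBL05}. Unrestricted sets of maps encode semi-Thue
systems, and subsumption is undecidable \cite{Baader03}. Many natural axioms
have $n \geq 2$, for instance
${\sf uncle} \sub {\sf parent} \circ {\sf brother}$, the density axiom
$r \sub r \circ r$, or the commutation law $r \circ s \sub s \circ r$.

Sofronie-Stokkermans \cite{Sofronie13} gave an algebraic reason for the
tractability of $\EL^+$. Subsumption is a uniform word problem for semilattices
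with monotone operators, and the axioms which express role inclusions are
\emph{local}: polynomially many of their ground instances suffice. She used
this to introduce extensions with guarded role inclusions and $n$-ary roles.
Locality is a sufficient condition for tractability, so two questions arise.
Which role-value maps are local? And can a map be tractable without being
local?

We answer both questions for single maps and for sorted languages of maps.
Throughout, both sides of a map are non-empty and subsumption is taken with
respect to general TBoxes. Our results are the following.
\begin{itemize}
\item We define \emph{tame} sets of maps by a condition on overlaps which can
be tested in polynomial time. Tame sets are local. They give a PTIME extension
of $\EL^+$ in which right-hand sides can have any length
(Theorem~\ref{tame-thm}).
\item For a single map, tameness is also necessary. Every map which is not tame
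is non-local and makes subsumption PSPACE-hard (Theorem~\ref{single};
cf.\ Figure~\ref{fig}).
\item One fixed map, $r \circ s \sub s \circ s \circ r$, already makes
subsumption in $\EL$ undecidable (Theorem~\ref{undec}).
\item A language of role axioms can be specified by assigning sorts to roles
and listing the allowed patterns of sorts. Every finite list of patterns gives
a logic which is either local and in PTIME, or non-local and PSPACE-hard
(Theorem~\ref{sorted}). This also holds for $n$-ary roles
(Theorem~\ref{nary}). We characterize the two cases combinatorially, and show
that no algorithm can tell them apart (Theorem~\ref{meta}).
\item For binary roles, suppose that guarded role inclusions may be used to
define roles which do not occur in the maps. Then in both dichotomies the local
cases stay in PTIME and all other cases become undecidable.
\end{itemize}
We do not classify arbitrary fixed sets of several maps. Nor do we determine
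the exact complexity of every PSPACE-hard case in plain $\EL$.

\begin{figure}[t]
\centering
\caption{Some single role-value maps ($r,s,t$ are distinct roles)}
\label{fig}
\medskip
\begin{tabular}{|l|l|}
\hline
Map & TBox subsumption in $\EL$ \\
\hline\hline
$t \sub r \circ s$, \quad $r \sub s \circ r$, \quad $r \circ s \sub t \circ r$
 & local, cubic time \\
\hline
$r^m \sub r^n$, \quad $r \sub r \circ s \circ r$, \quad
$r \circ s \circ r \sub r \circ t \circ r$ & local, cubic time \\
\hline
$r \sub r \circ s$, \quad $r \circ s \sub s \circ r$, \quad
$r \circ s \sub s \circ s$ & not local, PSPACE-hard \\
\hline
$r \circ s \sub s \circ s \circ r$ & not local, undecidable \\
\hline
\end{tabular}
\end{figure}

\medskip\noindent
\emph{Earlier work.}
The tractability of individual extensions of $\EL$ is studied in
\cite{BBL05,BBL08}. Kurucz, Wolter and Zakharyaschev \cite{KWZ10} started the
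search for dichotomies under relational constraints, and classified, among
others, the universal constraints on a quasi-order. Maps with $n \geq 2$ assert
the existence of new elements and are in general not universal. The agreement
of the algebraic and the relational semantics for role-value maps is known
\cite{KKTWZ19}; see also \cite{Beklemishev18}. Role-value maps in
$\mathcal{FL}_0$ are studied in \cite{BaaderTheron}, and related axioms with
concept variables in \cite{HK24}. We know of no earlier classification of
role-value maps for $\EL$.

Our upper bounds combine the completion procedure for $\EL$ \cite{BBL05} with
the saturation of automata used in string rewriting \cite{BookOtto}. The
criterion for sorted languages is related to match-bounds \cite{GHW04} and to
termination of the Skolem chase, which is known to imply polynomial data
complexity \cite{Marnette09}. The lower bound for single maps uses a
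cancellation theorem of Adian \cite{Adian66}.

\medskip\noindent
\emph{Structure of the paper.}
Sect.~\ref{gen} fixes the logics, the notion of locality and some facts on
words. Sect.~\ref{tame} shows that tame maps are local. Sect.~\ref{ladders}
gives a general criterion for lower bounds. We apply it to single maps in
Sect.~\ref{one} and to sorted languages in Sect.~\ref{sorts}.

\section{Role-value maps: generalities}
\label{gen}

\subsection{The description logics}

Concepts of $\EL$ are built from concept names and $\top$ using $C \sqcap C'$
and $\exists r.C$, with the usual semantics. A \emph{TBox} is a finite set of
general concept inclusions (GCIs) $C \sub C'$. We write chains of roles as
words. For $w = r_1 \dots r_k$, the concept $\exists w.C$ is
$\exists r_1. \cdots \exists r_k.C$, and $w^\I$ is the set of pairs joined by a
path with label $w$ in the interpretation $\I$.

\begin{definition}[Role-value maps]
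A \emph{role-value map} (or \emph{map}) is an expression $u \sub v$, where $u$
and $v$ are non-empty words of roles. It holds in $\I$ if
$u^\I \subseteq v^\I$. A \emph{role box} is a finite set of maps.
A \emph{guarded role inclusion} $(w \sub r)_A$ \cite{Sofronie13}, where $w$ is
non-empty and $A$ is a concept name or $\top$, holds in $\I$ if
$(z,z') \in w^\I$ and $z' \in A^\I$ imply $(z,z') \in r^\I$.
\end{definition}

\begin{definition}[Subsumption problems]
Let $\mathcal R$ be a class of role boxes. $\Sub(\mathcal R)$ is the problem of
deciding, given $R \in \mathcal R$, a TBox $\T$ and concepts $C,C'$, whether
$C \sub C'$ holds in all models of $\T \cup R$. In $\Sub^+(\mathcal R)$ the
input may also contain guarded role inclusions whose right-hand sides do not
occur in $R$. For $\mathcal R = \{R\}$ we write $\Sub(R)$ and $\Sub^+(R)$.
\end{definition}

By the standard linear normalization \cite{BBL05}, we may assume that $C$ and
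$C'$ are names and that $\T$ is \emph{normal}. This means that its GCIs have
the forms
\[ A \sub B, \qquad A_1 \sqcap A_2 \sub B, \qquad \exists r.A \sub B, \qquad
A \sub \exists r.B \]
with concept names $A, A_1, A_2, B$. Here we count $\top$ as a name.

\subsection{Algebraic semantics and locality}

As in \cite{Sofronie13}, we read concept names as constants, $\top$ as $1$,
$\sqcap$ as $\wedge$, and $\exists r$ as a function symbol $f_r$. A GCI becomes
a ground inequality. For $w = r_1 \dots r_k$ let
$f_w(x) = f_{r_1}(\cdots f_{r_k}(x))$. Let $\mathcal K_R$ be the following set
of Horn clauses:
\[
\begin{array}{l}
x \leq x, \qquad x \leq 1, \qquad x \leq y,\ y \leq z \rightarrow x \leq z, \\
x \wedge y \leq x, \qquad x \wedge y \leq y, \qquad
z \leq x,\ z \leq y \rightarrow z \leq x \wedge y, \\
x \leq y \rightarrow f_r(x) \leq f_r(y) \ \text{ for every role } r, \qquad
f_u(x) \leq f_v(x) \ \text{ for } u \sub v \in R.
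\end{array}
\]
Let $\mathcal K_R[k]$ be the set of their ground instances, over the symbols of
the input, in which every term has at most $k$ symbols.

\begin{definition}[Locality]
\label{loc}
A class $\mathcal R$ is \emph{local} if there is a $k$ such that for all
$R \in \mathcal R$, all normal TBoxes $\T$ and all names $A,B$, we have
$\T \cup R \models A \sub B$ if and only if $A \leq B$ is a propositional
consequence of $\T \cup \mathcal K_R[k]$. A role box $R$ is local if $\{R\}$ is.
\end{definition}

This is $\Psi$-locality \cite{IJS08,Sofronie13} for the uniform word problem,
where $\Psi$ adds all terms of size at most $k$. The ``if'' direction always
holds, because the subsets of a model of $R$ form an algebra which satisfies
$\mathcal K_R$. For fixed $k$, the set $\mathcal K_R[k]$ has polynomial size.
Propositional Horn entailment is decidable in linear time \cite{DG84}, so
$\Sub(\mathcal R)$ is in PTIME for every local class $\mathcal R$.

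\subsection{Words}

Two words are \emph{prefix-comparable} if one of them is a prefix of the other;
\emph{suffix-comparable} is defined likewise. A word $v$ has \emph{period}
$\pi$, where $0 < \pi \leq |v|$, if its prefix and its suffix of length
$|v| - \pi$ coincide. Every factor of a power of a non-empty word $d$ has
period $|d|$, provided that it is at least as long as $d$. For a given role
box, we write $g\,u\,g' \to g\,v\,g'$ if it contains $u \sub v$.

The next lemma follows from Adian's left cancellation theorem \cite{Adian66};
see also \cite{Lallement74}. We include the short proof.

\begin{lemma}
\label{adian}
Assume that $u$ and $v$ are not prefix-comparable, and let $\equiv$ be the
congruence on words generated by $u \equiv v$. If $d$ is non-empty and
$d^j \equiv d^k$, then $j = k$.
\end{lemma}

\begin{proof}
Deleting the longest common prefix of $u$ and $v$ can only enlarge $\equiv$. So
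we may assume that $u$ and $v$ are non-empty and begin with different letters.
A \emph{step} replaces an occurrence of $u$ by $v$ or conversely. We show by
induction on $n$ that if $a$ is a letter and $ag$ can be transformed into $ag'$
in $n$ steps, then $g$ can be transformed into $g'$ in at most $n$ steps.

This is clear if no step takes place at the beginning of the word. A step at
the beginning changes the first letter, so otherwise there are at least two
such steps. Up to symmetry, the first two are $uh \to vh$ and $vh' \to uh'$.
Between them, $vh$ is transformed into $vh'$ in $m \leq n-2$ steps. By the
induction hypothesis, applied once for each letter of $v$, the word $h$ can be
transformed into $h'$ in at most $m$ steps. So $uh$ can be transformed into
$uh'$ in at most $m$ steps. This shortens the given sequence, and the induction
hypothesis applies to it.

If $d^j \equiv d^k$ with $j < k$, it follows that $d^{k-j}$ is congruent to the
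empty word. But no step applies to the empty word.
\end{proof}

\section{Tame role-value maps; locality}
\label{tame}

To satisfy $u' \sub v'$ we add a new path with label $v'$. A path with label
$u$ may then end at one of the new elements, and a map $u \sub v$ may ask for
yet another path. The following definition describes when this can happen, and
when the required path will already be present.

\begin{definition}[Hooks, tameness]
Let $\rho = (u \sub v)$ and $\rho' = (u' \sub v')$. A \emph{hook} of $\rho$ in
$\rho'$ is a non-empty proper prefix $w$ of $v'$ which is suffix-comparable
with $u$. It is \emph{benign} if $w$ is a suffix of $v$ and one of the
following holds:
\begin{itemize}
\item[(i)] $|w| \leq |u|$ and $w$ is a prefix of $u'$;
\item[(ii)] $|w| > |u|$, $\rho = \rho'$, and $u$ is a prefix of $w$.
\end{itemize}
A role box $R$ is \emph{tame} if for all $\rho, \rho' \in R$, not necessarily
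distinct, every hook of $\rho$ in $\rho'$ is benign.
\end{definition}

For a single map $u \sub v$ the condition reads:
\begin{quote}
\emph{Every non-empty proper prefix of $v$ which is suffix-comparable with $u$
is a suffix of $v$ and is prefix-comparable with $u$.}
\end{quote}
The role boxes of $\EL^+$ have no hooks, so they are tame.

\begin{lemma}
\label{periodic}
Assume that $u \sub v$ is tame and has a hook in itself which is longer than
$u$. Then $v = q^m u$ for some non-empty word $q$ and some $m \geq 2$, and the
occurrences of $u$ in $v$ start exactly at the offsets $0, |q|, \dots, m|q|$.
\end{lemma}

\begin{proof}
The hook begins and ends with $u$, and it is a proper prefix and a suffix of
$v$. So the offsets of $u$ in $v$ are $0 = p_0 < \dots < p_m = |v|-|u|$ with
$m \geq 2$. The prefix of $v$ of length $p_{m-1} + |u|$ is a hook, hence a
suffix of $v$. Thus $v$ has period $\pi = p_m - p_{m-1}$. It follows that
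$p_0 + \pi, \dots, p_{m-1} + \pi$ are $m$ distinct positive offsets of $u$, so
$p_i = i\pi$ for all $i$. Let $q$ be the prefix of $v$ of length $\pi$.
\end{proof}

\subsection{The saturated graph}
\label{graph}

Consider an input of $\Sub^+$ with role box $R$ and normal TBox $\T$. We
construct a graph whose edges are labeled with roles and whose nodes are
labeled with sets of concept names. Every name $B$ of the input, including
$\top$, is a \emph{base node}. For every base node $B$ and every map
$\rho = (u \sub v_1 \dots v_n)$ in $R$ there are \emph{inner nodes}
$[\rho,i,B]$ for $0 < i < n$. We put $[\rho,n,B] = B$. Initially, every node
has the label $\top$, the base node $B$ has the label $B$, and there is a
$v_{i+1}$-edge from $[\rho,i,B]$ to $[\rho,i+1,B]$ for $0 < i < n$. We apply
the following rules until nothing changes.
\begin{itemize}
\item[(S1)] If a node satisfies the left-hand side of a GCI $A \sub B$,
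$A_1 \sqcap A_2 \sub B$ or $\exists r.A \sub B$ in $\T$, give it the label $B$.
\item[(S2)] If $z$ has the label $A$ and $A \sub \exists r.B \in \T$, add an
$r$-edge from $z$ to the base node $B$.
\item[(S3)] If $\rho = (u \sub v_1 \dots v_n) \in R$ and there is a $u$-path
from $z$ to a base node $B$, add a $v_1$-edge from $z$ to $[\rho,1,B]$.
\item[(S4)] If the input contains $(w \sub r)_A$ and there is a $w$-path from
$z$ to a node $z'$ with label $A$, add an $r$-edge from $z$ to $z'$.
\end{itemize}
Rule (S3) enforces the maps only on paths which end in base nodes. For tame
role boxes this is enough.

\begin{lemma}
\label{model}
If $R$ is tame, then the saturated graph satisfies $R$.
\end{lemma}

\begin{proof}
Give the initial edges rank $0$, and the other edges the ranks $1,2,\dots$ in
the order in which they are added. Fix $\rho = (u \sub v) \in R$. The
\emph{weight} of a $u$-path is the sum of $(|u|+1)^{\mathrm{rank}}$ over its
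$|u|$ edges. We show by induction on the weight that for every $u$-path from
$z$ to $y$ there is a $v$-path from $z$ to $y$.

If $y$ is a base node, this holds by (S3). Let $y = [\rho',i,B]$ be an inner
node, where $\rho' = (u' \sub v')$, and let $w$ be the prefix of $v'$ of length
$i$. Consider the edges labeled with roles of $R$ which enter an inner node
$[\rho',j,B]$. For $j \geq 2$ the only one is the initial edge from
$[\rho',j-1,B]$. For $j = 1$ they were all added by (S3) for $\rho'$ and $B$.
Following the path backwards, we see that $w$ is suffix-comparable with $u$. So
$w$ is a hook of $\rho$ in $\rho'$, and it is benign.

\smallskip\noindent
\emph{Case 1: $|w| \leq |u|$.} We can write $u = cw$, $v = c'w$ and $u' = wg$.
The path consists of a $c$-path from $z$ to some node $x$, an edge $\eta$ from
$x$ to $[\rho',1,B]$, and $i-1$ initial edges. The edge $\eta$ was added
because of a $u'$-path
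\[ x \xrightarrow{\ w\ } y' \xrightarrow{\ g\ } B \]
whose edges all have smaller rank than $\eta$. The path
$z \xrightarrow{\,c\,} x \xrightarrow{\,w\,} y'$ is a $u$-path of smaller
weight, because the at most $|u|$ edges of its second part together weigh less
than $\eta$. By the induction hypothesis there is a $v$-path
\[ z \xrightarrow{\ c'\ } x' \xrightarrow{\ w\ } y'. \]
Now $x' \xrightarrow{\,w\,} y' \xrightarrow{\,g\,} B$ is a $u'$-path to a base
node. By (S3), $x'$ has an edge to $[\rho',1,B]$, and hence a $w$-path to $y$.
This gives a path from $z$ to $y$ with label $c'w = v$.

\smallskip\noindent
\emph{Case 2: $|w| > |u|$.} Then $\rho' = \rho$ and the path consists of
initial edges. By Lemma~\ref{periodic}, $v = q^m u$ and $z = [\rho, j|q|, B]$
with $0 < j < m$. The inner node $z^* = [\rho, m|q|, B]$ has a $u$-path to $B$,
so by (S3) it has an edge to $[\rho,1,B]$. We obtain the path
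\[ z \xrightarrow{\ q^{m-j}\ } z^* \xrightarrow{\ q^j\ } z
\xrightarrow{\ u\ } y, \]
whose label is $q^m u = v$.
\end{proof}

\subsection{Complexity}

\begin{theorem}
\label{tame-thm}
\begin{itemize}
\item[(1)] For the class $\mathcal R$ of all tame role boxes,
$\Sub^+(\mathcal R)$ is in PTIME.
\item[(2)] Every tame role box $R$ is local, and $\Sub(R)$ is decidable in
cubic time.
\end{itemize}
\end{theorem}

\begin{proof}
Associate a concept $C_z$ with every node $z$: let $C_B = B$, and
$C_{[\rho,i,B]} = \exists v_{i+1} \dots v_n.B$ for
$\rho = (u \sub v_1 \dots v_n)$. The following holds initially and is preserved
by (S1)--(S4):
\begin{quote}
$(*)$ If $z$ has the label $A$, the input entails $C_z \sub A$. If there is an
$r$-edge from $z$ to $z'$, it entails $C_z \sub \exists r.C_{z'}$.
\end{quote}
For instance, in (S3) the path gives $C_z \sub \exists u.B$, and
$\exists u.B \sub \exists v_1.C_{[\rho,1,B]}$ is an instance of $\rho$. The
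saturated graph satisfies $\T$ by (S1) and (S2), the guarded inclusions by
(S4), and $R$ by Lemma~\ref{model}. Hence $A \sub B$ is entailed if and only if
the base node $A$ receives the label $B$. There are polynomially many possible
labels and edges, and the applicability of a rule can be tested in polynomial
time. This proves (1).

Now fix $R$, let $\ell \geq 1$ bound the length of its words, and omit (S4).
The inequalities in $(*)$ are derived from $\T$ by instances of $\mathcal K_R$.
These instances contain only terms of $\T$ and terms $f_g(C_z)$ with
$|g| \leq \ell$. So $R$ is local, with $k = 2\ell+1$. For an input of size $N$
there are $O(N)$ nodes. Introduce a propositional variable for each possible
label, each possible edge, and each statement ``there is a $g$-path from $z$ to
$z'$'', where $g$ is a prefix of a left-hand side in $R$. Then (S1)--(S3)
become a Horn formula of size $O(N^3)$, which is evaluated in linear time
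\cite{DG84}.
\end{proof}

\section{A criterion for lower bounds}
\label{ladders}

Role-value maps can force arbitrarily long paths, and we would like to run a
computation along such a path. The obstacle is that $\EL$ has no negation. An
element which lies at two different distances from the end of the path receives
the labels of two configurations, and may then accept wrongly. This is what
happens for $r \sub r \circ r$. The following definition excludes it.

Let $R$ be a role box over a finite set $\Sigma$ of roles, let $X,Y$ be two
further symbols, and let $W = \Sigma^*\{X,Y\}$. A \emph{start rule} has the
form $X \to gX$ or $X \to gY$ with $g \in \Sigma^+$. Given a set of start rules
and $t,t' \in W$, we write $t \Rightarrow t'$ if $t'$ arises from $t$ by one
application of a start rule or of a map in $R$.

\begin{definition}[Ladder]
A \emph{ladder} for $R$ consists of finitely many start rules, a finite set
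$D \subseteq \Sigma^+$ and a word $p \in \Sigma^*$, such that the set
$U = \{ t \in W \mid X \Rightarrow^* p\,g\,t \text{ for some } g \in \Sigma^* \}$
has the following properties:
\begin{itemize}
\item[(L1)] for every $k$, $U$ contains a word in $D^k Y$;
\item[(L2)] for every $t \in U$ there is at most one $k$ such that
$t \Rightarrow^* t'$ for some $t' \in D^k Y$.
\end{itemize}
\end{definition}

For undecidability we use the following form of the halting problem. A
\emph{trellis} consists of a finite alphabet $\Gamma$, symbols
$a_0, a_h \in \Gamma$ and a function
$\tau : (\Gamma \cup \{\#\})^2 \to \Gamma$, where $\# \notin \Gamma$. Row $0$
is $a_0$. If row $l$ is $b_1 \dots b_m$, then row $l+1$ is
\[ \tau(\#,b_1)\ \tau(b_1,b_2) \cdots \tau(b_{m-1},b_m)\ \tau(b_m,\#). \]
It is undecidable whether $a_h$ occurs in some row, even if $\Gamma$ is split
into two parts used by the even and by the odd rows. Indeed, take a Turing
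machine started on a blank tape. Let row $2j$ be its configuration after $j$
steps, restricted to the cells at distance at most $j$ from the start, and let
row $2j+1$ list the pairs of neighboring symbols of row $2j$, with $\#$ read as
a blank.

\begin{theorem}
\label{ladder-thm}
If $R$ has a ladder, then:
\begin{itemize}
\item[(1)] $\Sub(R)$ is PSPACE-hard;
\item[(2)] $R$ is not local;
\item[(3)] $\Sub^+(R)$ is undecidable.
\end{itemize}
\end{theorem}

\begin{proof}
We use $X$ and $Y$ also as concept names. Let $\T_0$ consist of
$X \sub \exists g.Z$ for each start rule $X \to gZ$, and of
\[ Y \sub L, \qquad \exists d.L \sub L \ \ (d \in D), \qquad
\exists r.H \sub H \ \ (r \in \Sigma). \]
All three reductions extend $\T_0$ and ask whether $X \sub \exists p.H$ is
entailed.

\smallskip\noindent
\emph{Arbitrary models.} If $X \Rightarrow^* gY$, then $\T_0 \cup R$ entails
$X \sub \exists g.Y$. Let $x$ be an element of $X$ in a model of $\T_0 \cup R$.
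By (L1), for every $k$ there is a \emph{chain} $z_0, \dots, z_k$ of elements of
$L$ with the following properties: $z_0$ is in $Y$; each $z_{j+1}$ has a
$d$-path to $z_j$ for some $d \in D$; and $x$ is in $\exists p.H$ as soon as
some $z_j$ is in $H$.

\smallskip\noindent
\emph{The countermodel.} Let $\W$ have the domain $W$, with $X^\W = \{X\}$,
$Y^\W = \{Y\}$,
\[ r^\W = \{ (t,t') \mid t \Rightarrow^* r\,t' \}, \qquad
L^\W = \{ t \mid t \Rightarrow^* t' \text{ for some } t' \in D^*Y \}. \]
For non-empty $g$ we have $(t,t') \in g^\W$ if and only if
$t \Rightarrow^* g\,t'$. So $\W$ satisfies $R$ and the GCIs of $\T_0$ which do
not mention $H$. The set $U$ contains all $p$-successors of $X$ and is closed
under successors. Let $Q = L^\W \cap U$, and for $t \in Q$ let $h(t)$ be the
number $k$ in (L2). Then $h(Y) = 0$, and $h(t) = h(t')+1$ whenever
$t,t' \in Q$ are joined by a $d$-path from $t$ to $t'$ with $d \in D$.

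Call the concept names other than $X,Y,L,\top$ \emph{new}. We interpret them by
prescribing a set of new names for each $j \in \mathbb N$. An element $t \in Q$
gets the names prescribed for $h(t)$, the elements of $U \setminus Q$ get none,
and the elements outside $U$ get all. Every GCI added below has only new names
on its right-hand side, and has $L$ or a new name as a conjunct of its
left-hand side. It therefore needs to be checked only on $Q$. If $H$ is
prescribed for no $j$, then $\exists r.H \sub H$ holds and
$X \sub \exists p.H$ fails.

\smallskip\noindent
(1) Take a deterministic Turing machine which works on $n$ cells, and an input
for it. Write configurations as words, with a fixed end marker $\$$ at the
positions $0$ and $n+1$, and let halting configurations repeat. The next symbol
at position $i$ is a function $\delta(a,b,c)$ of the symbols at the positions
$i-1,i,i+1$. Add $L \sub S_{0,\$} \sqcap S_{n+1,\$}$ and, for
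$1 \leq i \leq n$,
\[
\begin{array}{ll}
L \sqcap Y \sub S_{i,a} & \text{if the initial configuration has $a$ at position $i$},\\[2pt]
L \sqcap \exists d.(S_{i-1,a} \sqcap S_{i,b} \sqcap S_{i+1,c}) \sub S_{i,\delta(a,b,c)}
 & \text{for all $d \in D$ and all $a,b,c$},\\[2pt]
S_{i,a} \sub H & \text{if $a$ contains the accepting state}.
\end{array}
\]
In every chain, $z_j$ carries the names which describe the $j$-th
configuration. So $X \sub \exists p.H$ is entailed if the machine accepts.
Otherwise, prescribe exactly these names for $j$. A $d$-successor of $t \in Q$
lies in $U$; if it carries a new name, it lies in $Q$ and has height $h(t)-1$.
So all GCIs hold, and $\W$ is a countermodel.

\smallskip\noindent
(2) Let $\kappa \leq n$. Use the GCIs of (1) for a machine with $O(n)$ cells
which never accepts and runs through all $\kappa$-element subsets of
$\{1,\dots,n\}$. It shows each subset as a $0/1$-string in the first $n$ cells,
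with a symbol $\star$ in cell $n+1$, and $\star$ appears there at no other
time. Add
\[ S_{i,0} \sub K_{ij}, \quad S_{j,0} \sub K_{ij} \quad (1 \leq i<j \leq n),
\qquad S_{n+1,\star} \sqcap K_{12} \sqcap \dots \sqcap K_{n-1,n} \sub H, \]
where the last conjunction ranges over all pairs $i<j$. For a graph $G$ on
$\{1,\dots,n\}$, add $L \sub K_{ij}$ for each of its edges. As in (1),
$X \sub \exists p.H$ is entailed if and only if $G$ has a clique of size
$\kappa$.

Normalize this input. Only the facts $L \leq K_{ij}$ depend on $G$. If $R$ were
local, the answer would be obtained from these facts by forward chaining in a
Horn formula which is independent of $G$ and has size polynomial in $n$.
Unrolling the rounds of forward chaining gives a monotone circuit of polynomial
size. But by Razborov's theorem \cite{Razborov85}, no polynomial in $n$ bounds
the monotone circuit size of the $\kappa$-clique function for all
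$\kappa \leq n$.

\smallskip\noindent
(3) Take a trellis with separate alphabets for even and odd rows. Let
$\lambda = \lambda_0 \lambda_1 \dots$ be the infinite word
$\#\,\beta_0\,\#\,\beta_1\,\# \dots$, where $\beta_l$ is row $l$, reversed if
$l$ is odd. If $b_1 \dots b_m$ is $\beta_l$ read backwards, then
\[ \beta_{l+1} = \tau'(\#,b_1)\ \tau'(b_1,b_2) \cdots \tau'(b_m,\#), \]
where $\tau'(b,b')$ is $\tau(b',b)$ if $b$ or $b'$ belongs to the alphabet of
the even rows, and $\tau(b,b')$ otherwise. With two roles
$e,\mu \notin \Sigma$, add the guarded inclusions
\[ (d \sub e)_L \ \ (d \in D), \qquad (e \sub \mu)_{S_\#}, \qquad
(e\,\mu\,e \sub \mu)_{C} \]
and, for $a \in \Gamma$ and $b,b' \in \Gamma \cup \{\#\}$, the GCIs
\[
\begin{array}{lll}
L \sqcap Y \sub S_\#, & L \sqcap \exists e.Y \sub S_{a_0} \sqcap E, &
L \sqcap \exists \mu.(S_b \sqcap \exists e.S_{b'}) \sub S_{\tau'(b,b')},\\[2pt]
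L \sqcap \exists e.E \sub S_\#, \quad &
L \sqcap \exists \mu.\exists e.S_\# \sub E, \quad &
S_a \sub C, \qquad S_{a_h} \sub H.
\end{array}
\]
Their intended meaning on $\mathbb N$ is as follows. Position $j$ has the name
$S_{\lambda_j}$. It has $C$ if $\lambda_j \neq \#$, it has $E$ if
$\lambda_{j+1} = \#$, and it has $H$ if $\lambda_j = a_h$. The role $e$ joins
$j+1$ to $j$. The role $\mu$ is the mirror relation
\[ M = \{ (j+i+1,\ j-i) \mid \lambda_j = \#,\ 0 \leq i \leq j,
\text{ and } \lambda_{j-1}, \dots, \lambda_{j-i} \neq \# \}. \]
With $L = \mathbb N$ and $Y = \{0\}$, the formula for $\beta_{l+1}$ shows that
this structure satisfies the GCIs and the two inclusions for $\mu$. Conversely,
these axioms derive the $\mu$-edge and the names of each position from those of
the smaller positions. So in every chain, $z_j$ carries the names of position
$j$, and $X \sub \exists p.H$ is entailed if $a_h$ occurs.

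Assume that $a_h$ does not occur. Prescribe for each $j$ the names of position
$j$, and put
\[
\begin{array}{l}
e^\W = \{ (t,t') \mid t' \in L^\W \text{ and } (t,t') \in d^\W \text{ for some } d \in D \},\\[2pt]
\mu^\W = \{ (t,t') \mid t \notin Q, \text{ or } t,t' \in Q \text{ and } (h(t),h(t')) \in M \}.
\end{array}
\]
The inclusions for $e$ hold by definition, and those for $\mu$ hold trivially
on paths which start outside $Q$. The set $Q$ is closed under $e$ and $\mu$,
and $h$ is a homomorphism from $Q$ to the structure on $\mathbb N$. On $Q$, the
new names and $\mu$ are full preimages under $h$. So the remaining axioms hold
on $Q$, and $\W$ is a countermodel.
\end{proof}

\section{A single role-value map}
\label{one}

\subsection{The dichotomy}

\begin{lemma}
\label{wild}
If the map $u \sub v$ is not tame, then $\{u \sub v\}$ has a ladder.
\end{lemma}

\begin{proof}
Let $w$ be a hook which is not benign. Write $v = wd$, and let $D = \{d\}$.
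Both $w$ and $d$ are non-empty.
\begin{itemize}
\item If $|w| < |u|$, write $u = cw$. Take the start rules $X \to cX$ and
$X \to wY$, and let $p = w$. Since $cw \to wd$, we have
$X \Rightarrow^* c^k w Y \Rightarrow^* w d^k Y$.
\item If $|w| \geq |u|$, write $w = cu$. Take only the start rule $X \to wY$,
and let $p$ be empty. Since $w \to cv = cwd$, we have
$X \Rightarrow^* c^k w d^k Y$.
\end{itemize}
So (L1) holds in both cases. For (L2) we distinguish the two ways in which $w$
can fail to be benign.

\smallskip\noindent
\emph{Case 1: $w$ is not a suffix of $v$.} Then $v$ does not have period $|d|$,
so it is not a factor of a power of $d$. We claim that no step produces $d^kY$.
A step with the map would make $v$ a factor of $d^k$. A step with $X \to wY$
would make $w$ a suffix of $d^k$, and hence $v = wd$ a suffix of $d^{k+1}$. A
step with $X \to cX$ produces a word ending in $X$. So
$t \Rightarrow^* d^kY$ implies $t = d^kY$, and (L2) holds.

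\smallskip\noindent
\emph{Case 2: $w$ is not prefix-comparable with $u$.} Since $w$ is a prefix of
$v$, the words $u$ and $v$ are not prefix-comparable either. For $t \in W$, let
$\bar t \in \Sigma^*$ be obtained by deleting $Y$ or replacing $X$ with $w$.
Every step other than $X \to cX$ preserves $\bar t$ modulo the congruence
generated by $u \equiv v$. By Lemma~\ref{adian}, the condition in (L2)
therefore holds for every $t$ from which the rule $X \to cX$ can never be used.
This settles the case $|w| \geq |u|$. For $|w| < |u|$ it remains to show that
every word in $U$ ends in $Y$.

The suffix $w$ of $u = cw$ is not a prefix of $u$. So $u$ does not have period
$|c|$, and it is not a factor of a power of $c$. Hence the only words ending in
$X$ which can be derived from $X$ are the words $c^lX$. If $U$ contained a word
ending in $X$, then $p = w$ would be a prefix of some $c^l$. But then $u = cw$
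would be a prefix of $c^{l+1}$, a contradiction.
\end{proof}

\begin{theorem}
\label{single}
Let $R = \{u \sub v\}$, where $u$ and $v$ are non-empty.
\begin{itemize}
\item[(1)] Assume that every non-empty proper prefix of $v$ which is
suffix-comparable with $u$ is a suffix of $v$ and is prefix-comparable with
$u$. Then $R$ is local, $\Sub(R)$ is decidable in cubic time, and $\Sub^+(R)$
is in PTIME.
\item[(2)] Otherwise $R$ is not local, $\Sub(R)$ is PSPACE-hard, and
$\Sub^+(R)$ is undecidable.
\end{itemize}
\end{theorem}

\begin{proof}
Part (1) is a special case of Theorem~\ref{tame-thm}. Part (2) follows from
Lemma~\ref{wild} and Theorem~\ref{ladder-thm}.
\end{proof}

\subsection{An undecidable map}

Derivability in a semi-Thue system with one rule is decidable, since the length
of a word changes monotonically. So the reduction in \cite{Baader03} cannot
give undecidability for a single map. We use instead a part of the Cayley graph
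of the Baumslag--Solitar group $\langle r,s \mid rs = s^2r \rangle$, for which
tiling problems are known to be undecidable \cite{AK13}.

\begin{theorem}
\label{undec}
$\Sub(\{ r \circ s \sub s \circ s \circ r \})$ is undecidable.
\end{theorem}

\begin{proof}
We start with the GCI $X \sub \exists r.X \sqcap \exists s.Y$. Let $\mathcal G$
have the elements $x$ and $(l,i)$ for $l \geq 0$ and $0 \leq i < 2^l$. Let
$X^{\mathcal G} = \{x\}$ and $Y^{\mathcal G} = \{(0,0)\}$, and let the edges be
\[ x \xrightarrow{r} x, \quad x \xrightarrow{s} (l,2^l-1), \quad
(l+1,2i) \xrightarrow{r} (l,i), \quad
(l,i) \xrightarrow{s} (l,i-1) \ \text{ for } i \geq 1. \]
An $rs$-path leads from $(l+1,2i)$ to $(l,i-1)$, or from $x$ to $(l,2^l-1)$. In
both cases there is an $ssr$-path with the same ends through level $l+1$. So
$\mathcal G$ is a model of the GCI and the map.

Let $w_{0,0}$ be empty, $w_{l+1,2i} = r\,w_{l,i}$ and
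$w_{l+1,2i+1} = sr\,w_{l,i}$. Then $w_{l,i} \to^* s\,w_{l,i-1}$ for $i \geq 1$.
This is trivial for odd positions, and for even positions it follows by
induction on the level:
\[ w_{l+1,2i} = r\,w_{l,i} \to^* rs\,w_{l,i-1} \to ssr\,w_{l,i-1}
= s\,w_{l+1,2i-1}. \]
Also $r^l s \to^* s(sr)^l = s\,w_{l,2^l-1}$. Hence $\mathcal G$ has the
property $(*)$ from the proof of Theorem~\ref{tame-thm}, with $C_x = X$ and
$C_{(l,i)} = \exists w_{l,i}.Y$. Given a trellis, add the following GCIs for
$a,b \in \Gamma$:
\[
\begin{array}{lll}
Y \sub F \sqcap E \sqcap S_{a_0}, & \exists r.F \sub F, & \exists sr.E \sub E,\\[2pt]
\exists r.\top \sub N, & \exists sr.N \sub N \sqcap P, & \exists r.P \sub P,\\[2pt]
S_a \sub V_a, & P \sqcap \exists s.V_a \sub V_a, & S_{a_h} \sub H, \quad \exists s.H \sub H,\\[2pt]
\exists r.(F \sqcap S_b) \sub S_{\tau(\#,b)}, \ &
\exists r.(S_b \sqcap \exists s.V_a) \sub S_{\tau(a,b)}, \ &
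\exists sr.(E \sqcap S_a) \sub S_{\tau(a,\#)}.
\end{array}
\]
Give $\mathcal G$ the least labeling closed under these GCIs. The result is a
model, and it still has the property $(*)$. So $X \sub \exists s.H$ is entailed
if and only if some element $(l,2^l-1)$ receives the label $H$.

No edge leads from a pair $(l,i)$ to $x$, so the labels of $x$ play no part.
The element $(l+1,2i)$ has the single $r$-successor $(l,i)$ and no
$sr$-successor. The element $(l+1,2i+1)$ has the single $sr$-successor $(l,i)$
and no $r$-successor. By induction on $l$, level $l$ is therefore labeled as
follows. The name $F$ marks its first position, $E$ its last position, and $N$
all positions but the last. The positions $2^l - 2^{l-j}$, for
$j = 0, \dots, l$, carry exactly the names $S_a$ which spell row $l$ of the
trellis. The other positions are those marked $P$, and they carry no $S_a$. A
position has $V_a$ if and only if the last symbol of the row at or before it is
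$a$. Thus $(l,2^l-1)$ receives $H$ if and only if $a_h$ occurs in row $l$.
\end{proof}

\section{Sorted role-value maps}
\label{sorts}

We now consider languages in which the role box is part of the input and may
contain any number of roles and maps.

\subsection{Templates}

\begin{definition}[Templates]
A \emph{template} $\Sg$ is a finite set of maps over a finite set of
\emph{sorts}. A role box belongs to the class $[\Sg]$ if sorts can be assigned
to its roles in such a way that each of its maps becomes a member of $\Sg$.
\end{definition}

\begin{definition}[Boundedness]
A \emph{cut} replaces a word $gu$ by $gv'$, where $u \sub v \in \Sg$ and $v'$
is a non-empty proper prefix of $v$. The template $\Sg$ is \emph{bounded} if
there is a number $b$ such that every sequence of rewriting steps $\to$ and
cuts, starting from any word of sorts, contains at most $b$ cuts.
\end{definition}

Rewriting steps may take place anywhere in a word, but cuts only at its right
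end.

\begin{example}
The template $\{\sigma \sub \sigma,\ \sigma\sigma \sub \sigma\}$ describes the
normalized role boxes of $\EL^+$. It admits no cuts. Now add two sorts
$\alpha,\beta$ and the patterns $\sigma \sub \alpha\beta$,
$\alpha\beta \sub \sigma$ and $\beta\beta \sub \beta$. This allows role
definitions such as ${\sf uncle} \equiv {\sf parent} \circ {\sf brother}$.
After a cut the word ends in $\alpha$, and no left-hand side ends in $\alpha$.
So this template is bounded, with $b = 1$. In contrast, a template which
contains $\sigma^m \sub \sigma^n$ with $n \geq 2$ is unbounded.
\end{example}

\begin{theorem}
\label{sorted}
Let $\Sg$ be a template.
\begin{itemize}
\item[(1)] If $\Sg$ is bounded, then $[\Sg]$ is local and $\Sub^+([\Sg])$ is in
PTIME.
\item[(2)] Otherwise there is a role box $R \in [\Sg]$ such that $R$ is not
local, $\Sub(R)$ is PSPACE-hard, and $\Sub^+(R)$ is undecidable, even if all
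guards are $\top$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) We modify the construction of Sect.~\ref{graph}. We start with the base
nodes only, and allow any node $y$ in the place of $B$ in (S3). When (S3) is
first applied to $\rho = (u \sub v_1 \dots v_n)$ and $y$, it creates the inner
nodes $[\rho,i,y]$ with the label $\top$ and their initial edges. Put
$C_{[\rho,i,y]} = \exists v_{i+1} \dots v_n.C_y$. The property $(*)$ is
preserved, and a saturated graph now satisfies the role box by construction.
Base nodes have \emph{depth} $0$, and the depth of an inner node $[\rho,i,y]$
is one more than that of $y$. We show that no depth exceeds $b$.

Write $\hat w$ for the word of sorts of $w$. Define a set $K(z)$ of words of
sorts for every node $z$. For a base node it is the set of all words. For an
inner node let
\[ K([\rho,i,y]) = \{ g' \mid g\,\hat v_1 \dots \hat v_i \to^* g'
\text{ for some $g$ with } g\,\hat u \in K(y) \}. \]
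Every $K(z)$ is closed under $\to$. If $z$ has depth $j$, then each word in
$K(z)$ is the end of a sequence with $j$ cuts. So it suffices to show that
$K(z) \neq \emptyset$ for all nodes $z$. We prove this along the construction,
together with the following invariant:
\[ K(z)\,\hat r \subseteq K(z') \quad \text{for every $r$-edge from $z$ to $z'$,
where $r$ occurs in the role box.} \]
For (S2) the invariant is trivial, and (S4) adds no such edges. For the initial
edges it follows from the definition of $K$; for the last of them we use that
$g\,\hat u \in K(y)$ implies $g\,\hat v_1 \dots \hat v_n \in K(y)$. If (S3) is
applied to a $u$-path from $z$ to $y$, then $K(z)\,\hat u \subseteq K(y)$. So
$K(z)\,\hat v_1 \dots \hat v_i \subseteq K([\rho,i,y])$ for $1 \leq i \leq n$.
This gives the invariant for the new edge, and shows that the new sets are
non-empty.

Thus an input of size $N$ leads to $O(N^{b+1})$ nodes, and the size of the
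concepts $C_z$ is bounded in terms of $\Sg$. Polynomial time and locality
follow as in Theorem~\ref{tame-thm}.

\smallskip\noindent
(2) For each sort $\sigma$ take three roles of this sort: $\sigma$ itself and
two \emph{frozen} roles $\sigma^0$ and $\sigma^1$. For each $u \sub v \in \Sg$
and each factorization $v = v'v''$ with $v'$ non-empty, let $R$ contain all
maps $u \sub v'\varphi$, where $\varphi$ arises from $v''$ by giving every
letter a superscript. This includes $u \sub v$ itself. Take the start rules
$X \to \sigma X$ and $X \to \sigma Y$ for all sorts $\sigma$. Let $D$ be the
set of frozen roles, and let $p$ be empty.

A sequence from $g$ to $g'$ with $k \geq 1$ cuts can be simulated in $R$ by
freezing the letters which each cut discards. This gives
$X \Rightarrow^* gY \Rightarrow^* g'\varphi Y$, where $\varphi$ is a frozen
word of length at least $k$ whose superscripts can be chosen freely. So (L1)
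holds. Every step produces a word with an unfrozen role. Hence
$t \Rightarrow^* \varphi Y$, for a frozen word $\varphi$, implies
$t = \varphi Y$. So (L2) holds, and Theorem~\ref{ladder-thm} applies.

It remains to avoid the guards. Take two context-free grammars without empty
right-hand sides, with terminals $e_0,e_1$, disjoint sets of nonterminals, and
start symbols $n_1,n_2$. Regard their symbols as new roles. Add
$\sigma^i \sub e_i$ for all $\sigma$ and $i \in \{0,1\}$, add $\gamma \sub n$
for each production $n \to \gamma$, and add
$\exists n_1.Y \sqcap \exists n_2.Y \sub H$ to the TBox $\T_0$ of
Theorem~\ref{ladder-thm}. If the two languages have a common word, we can let
the superscripts of a suffix of $\varphi$ spell it, so $X \sub H$ is entailed.
Otherwise, interpret the new roles in $\W$ by the least relations which satisfy
these inclusions. An element of $\W$ has at most one frozen word as the label
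of a path to $Y$. So $\exists n_1.Y \sqcap \exists n_2.Y$ is empty, and $H$ can
be interpreted by the empty set. Disjointness of context-free languages is
undecidable, which completes the proof.
\end{proof}

Unlike tameness, boundedness cannot be tested effectively.

\begin{theorem}
\label{meta}
It is undecidable whether a given template is bounded.
\end{theorem}

\begin{proof}
Kari and Ollinger \cite{KO08} proved that it is undecidable whether a complete
reversible Turing machine is periodic, i.e.\ whether some positive power of its
step function is the identity on all configurations. Such a machine is periodic
if and only if the displacement of its head is bounded uniformly over all runs.
Indeed, a bound on the displacement bounds the size of all orbits, and finite
orbits of a bijection are cycles.

Take sorts $a^L$, $a^R$ and $[q,a]$ for all tape symbols $a$ and states $q$.
According to its direction, a transition from $(q,b)$ to $(q',b')$ gives the
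patterns
\[ a^L\,[q,b] \sub [q',a]\,b'^R \ \text{(left)}, \qquad
[q,b]\,a^R \sub b'^L\,[q',a] \ \text{(right)}, \qquad
[q,b] \sub [q',b'] \ \text{(stay)}. \]
After a cut with a right move the word ends in a letter $b'^L$, so no further
cut is possible. All other cuts are left moves of the rightmost head from the
last cell of the word, and they discard that cell. A head never changes or
creates a letter $a^L$ on its right. So the other heads do not affect the
rightmost one, whose moves form a run of the machine. Hence $k+1$ cuts give a
run with displacement at least $k$ to the left.

Conversely, consider a run which ends $k$ cells to the left of its start. We
simulate it, and make a cut when the head leaves each of the $k$ cells
concerned for the last time. This gives a sequence with $k$ cuts. Therefore the
union of the templates for the machine and for its mirror image, over disjoint
sets of sorts, is bounded if and only if the machine is periodic.
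\end{proof}

\subsection{Extensions with $n$-ary roles}

As in \cite{Sofronie13}, a role $r$ of arity $m+1 \geq 2$ gives a concept
constructor $\exists r.(C_1,\dots,C_m)$. It denotes the elements $z$ which have
an \emph{edge} $(z,z_1,\dots,z_m) \in r^\I$ with $z_j \in C_j^\I$ for all $j$.
Its algebraic counterpart is an $m$-ary monotone operator, and
Definition~\ref{loc} carries over.

An \emph{$n$-ary map} is an expression $\alpha \sub \beta$. Here $\alpha$ and
$\beta$ are non-variable terms over the roles, no variable occurs twice in
either of them, and every variable of $\beta$ occurs in $\alpha$. The map holds
if every element which is the root of a tree of edges of shape $\alpha$ is also
the root of a tree of shape $\beta$, with the same elements at the same
variables. For example, the inclusion $r \circ (s_1,\dots,s_m) \sub r'$ of
\cite{Sofronie13} is the map
$r(s_1(\bar x_1),\dots,s_m(\bar x_m)) \sub r'(\bar x_1,\dots,\bar x_m)$.

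An \emph{$n$-ary template} $\Sg$ is a finite set of such maps over sorts with
arities, and $[\Sg]$ is defined as before. We assume that the arities of all
roles in the input are bounded by a constant. For a variable $x$ of $\alpha$,
let $\alpha_x$ be the word which describes the path from the root of $\alpha$
to $x$. Its letters are pairs $(\sigma,j)$ of a sort and an argument position.
The \emph{path template} $\Sg^\flat$ consists of the maps
$\alpha_x \sub \beta_x$, for $\alpha \sub \beta \in \Sg$ and $x$ in $\beta$.

\begin{theorem}
\label{nary}
Let $\Sg$ be an $n$-ary template. If $\Sg^\flat$ is bounded, then $[\Sg]$ is
local and $\Sub([\Sg])$ is in PTIME. Otherwise $[\Sg]$ is not local and
$\Sub([\Sg])$ is PSPACE-hard.
\end{theorem}

\begin{proof}
Let $\Sg^\flat$ be bounded by $b$. Normal TBoxes and the rules (S1), (S2)
extend to tuples of names in the obvious way. Rule (S3) now applies to a map
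$\rho = (\alpha \sub \beta)$ and a tree of shape $\alpha$ with root $z$ and
leaves $y_x$. For each proper non-variable subterm $\gamma$ of $\beta$ it uses
a node $z_\gamma$, which is determined by $\rho$, $\gamma$ and the leaves $y_x$
with $x$ in $\gamma$. It adds the edges which join $z$, the $z_\gamma$ and the
$y_x$ to a tree of shape $\beta$. The concept of $z_\gamma$ is $\gamma$ applied
to the concepts $C_{y_x}$, and its depth is one more than the largest depth of
these $y_x$. As before, $(*)$ is preserved and a saturated graph is a model.

Let $w$ be the path from the root of $\beta$ to $\gamma$, where paths are read
as words over the sorts of $\Sg^\flat$. Put
\[ K(z_\gamma) = \bigcap_{x \text{ in } \gamma}
\{ g' \mid g\,w \to^* g' \text{ for some $g$ with } g\,\alpha_x \in K(y_x) \}. \]
The invariant is that $K(z)\,(\sigma,j) \subseteq K(z_j)$ for each edge
$(z,z_1,\dots,z_m)$ of sort $\sigma$ and each $j$. It holds for the edge
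leaving $z_\gamma$, because the variables of a subterm of $\gamma$ are among
those of $\gamma$, and because $g\,\alpha_x \to g\,\beta_x$. When (S3) is
applied at $z$, we have $K(z)\,\alpha_x \subseteq K(y_x)$ for all $x$. Hence
$K(z)\,w \subseteq K(z_\gamma)$ and $K(z)\,\beta_x \subseteq K(y_x)$. This
gives the invariant for the edge leaving $z$, and shows that
$K(z_\gamma) \neq \emptyset$. Choosing a deepest $y_x$ at each stage, we see
that no depth exceeds $b$. So the concepts $C_z$ have bounded size and there
are polynomially many nodes. Locality and polynomial time follow.

Now let $\Sg^\flat$ be unbounded, and let $R \in [\Sg^\flat]$ be the role box
from Theorem~\ref{sorted}(2). Replace each role $r$ of $R$ of sort $(\sigma,j)$
by a role $\tilde r$ of sort $\sigma$, and $\exists r.C$ by
$\exists \tilde r.(\top,\dots,C,\dots,\top)$ with $C$ at position $j$. For each
sort $\sigma$ add a role $o_\sigma$ and the GCI
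$\top \sub \exists o_\sigma.(\top,\dots,\top)$. Each map of $R$ lies over a
pattern $\alpha_x \sub \beta_x$. Replace it by $\alpha \sub \beta$, with the
corresponding roles $\tilde r$ on the two paths to $x$ and the roles $o_\sigma$
everywhere else. The new role box belongs to $[\Sg]$.

From a model of the new input we get a model of the old one, by projecting
$\tilde r$ to its root and its $j$-th argument. The maps of $R$ hold because
the GCIs for the $o_\sigma$ extend every path of shape $\alpha_x$ to a tree of
shape $\alpha$. Conversely, take a model of the old input. Let $\tilde r$
contain all tuples whose projection is in $r$, and let $o_\sigma$ contain all
tuples. This is a model of the new input. So the translation preserves
subsumption, and $\Sub([\Sg])$ is PSPACE-hard. It leaves the GCIs
$L \sub K_{ij}$ unchanged, so the proof of Theorem~\ref{ladder-thm}(2) also
shows that $[\Sg]$ is not local.
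\end{proof}

\section{Conclusions}

Locality was introduced into the study of $\EL$ as a method for proving
tractability. We have shown that the method is complete, unless PTIME $=$
PSPACE, for single role-value maps and for languages of maps given by a finite
template. For a single map the boundary can be read off from the overlaps of
its two sides. For templates it is given by boundedness, which is undecidable.
For binary roles, and in the presence of guarded inclusions which define
additional roles, locality coincides in both settings with decidability. This
last statement needs no assumption from complexity theory.

We leave open which of the single maps that are not tame give a decidable
extension of plain $\EL$, and with what complexity. For fixed sets of several
maps, tameness and the existence of a ladder are only sufficient conditions for
tractability and for hardness. A natural next case is that of a single role
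equivalence $u \equiv v$.

\end{document}
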